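# The Limits of Simulated Annealing in the Linear Eggbox Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors in the exponent, the worst-case cost of finding a ground state of the Eggbox Ising model with linear potential by simulated annealing. For $N$ spins and $M$ arbitrary patterns, with $M$ at most quasi-polynomial in $N$, the best temperature schedule fixed in advance needs $N^{\Theta(1+\log M/\log\log N)}$ attempted flips of continuous-time Metropolis dynamics. Such annealing is therefore polynomial in the worst case exactly when the number of patterns is polylogarithmic. The lower bound comes from one explicit landscape that defeats all such schedules, including those that reheat. By contrast, simulated tempering, given the ground-state energy, needs $O(MN)$ sweeps on average.

## Introduction

In a rugged energy landscape, the success of simulated annealing [2] depends on how the temperature is varied, and the best schedule is rarely known. Shen, Xu and Nussinov [1] proposed their Eggbox Ising model as a place to study this question, since the valley containing any configuration can be identified. In simulations of a variant with widely separated valley floors, they found that steady cooling usually locates the deepest valley.

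We ask how much any schedule fixed in advance can achieve on the basic model with linear potential. For subexponentially many patterns this model has no phase transition, so one might expect cooling to be efficient. Nevertheless, with only $M=N$ patterns the optimal worst-case time is $N^{\Theta(\log N/\log\log N)}$.

We first describe the dynamics and state the bounds. We then construct the hard landscape, and show that geometric cooling at several speeds matches the resulting lower bound. Finally, we show that feedback on the temperature removes the obstruction, and we discuss related work.

## Model Description

An eggbox consists of patterns $\xi^1,\dots,\xi^M\in\{\pm1\}^N$ and real floor energies $\epsilon_\alpha$. With $d$ the Hamming distance, its energy is

$$E(\sigma)=\min_\alpha E_\alpha(\sigma),\qquad E_\alpha(\sigma)=\epsilon_\alpha+d(\sigma,\xi^\alpha). \tag{1}$$

This is Eq. (1) of Ref. [1] with $V(d)=d$. We shift and relabel so that $0=\epsilon_1\le\epsilon_\alpha$, which makes $\xi^1$ a ground state.

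A pattern is *active* at $\sigma$ if it attains the minimum in Eq. (1). A spin flip changes $E$ by at most one, and a flip toward an active pattern lowers $E$ by exactly one. In particular, there are at most $M$ local minima.

A *schedule* is a piecewise continuous function $\beta(t)\ge0$, which need not be monotone. The system starts from a uniformly random configuration, and spin $i$ flips at the Metropolis rate

$$\min\{1,\ e^{-\beta(t)[E(\sigma^i)-E(\sigma)]}\},$$

where $\sigma^i$ is $\sigma$ with that spin reversed. A unit of time is one sweep, or $N$ attempted flips on average.

**Theorem 1.** *Fix $K\ge1$ and $0\le a<1/2$. There is $c=c(a,K)>0$ such that the following holds for large $N$ and $(\log N)^8\le M\le\exp[(\log N)^K]$. Some eggbox with at most $M$ patterns, with $\epsilon_\alpha=N^a$ for all $\alpha\ne1$, satisfies*

$$\Pr(\xi^1\text{ is visited by time }t)\le(1+4Nt)\,M^{-c\log N/\log\log N}$$

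*for every schedule and every $t$.*

**Theorem 2.** *There is an absolute constant $C$ such that, for large $N$ and every $M$, some schedule depending only on $N$ and $M$ has the following property. On every eggbox with at most $M$ patterns, it visits $\xi^1$ with probability at least $1/2$ by time*

$$N^C M^{C\log N/\log\log N}.$$

Let $t_*(N,M)$ be the infimum of the times by which a single schedule finds a ground state of every such eggbox with probability at least $1/2$. Even one pattern requires of order $N$ flips. Hence the theorems give

$$N\,t_*(N,M)=N^{\Theta(1+\log M/\log\log N)},\qquad 1\le M\le\exp[(\log N)^K], \tag{2}$$

with constants depending on $K$. Since $t_*$ is nondecreasing in $M$, it is polynomial in $N$ if and only if $M\le(\log N)^{O(1)}$.

Throughout, $N$ is large, $C$ denotes absolute constants, and inequalities between measures are pointwise.

## From Few Patterns to Many Wrong Turns

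Divide the spins into $n$ blocks and store all $2^n$ patterns that are constant on blocks, with equal floors. Under any schedule, the blocks then choose their signs by independent fair coin tosses. To prove Theorem 1, we imitate this behavior with far fewer than $2^n$ patterns.

### The Patterns

Set

$$b=\lfloor\tfrac12\log_2M\rfloor,\qquad Q=2\lceil\log_2(MN)\rceil,\qquad L=\Big\lfloor\frac{(1-2a)\log N}{10\log Q}\Big\rfloor,$$

$$s_k=(\lceil N^a\rceil+2)\,Q^{4(L+1-k)},\qquad 1\le k\le L+1.$$

In the stated range of $M$, the number $L$ is of order $\log N/\log\log N$.

Each level $k\le L$ has $b$ *main blocks* of $s_k^2$ spins and $Q^2$ *lure blocks* of $(s_k/Q)^2$ spins. All these sizes are even. The blocks can be chosen disjoint, because

$$(b+1)\sum_{k\le L}s_k^2\le32\,Q^{8L+1}N^{2a}\le N.$$

A pattern is specified by a set $F$ of blocks. It equals $+1$ on those blocks and $-1$ everywhere else. We store two kinds of patterns.

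1. The ground pattern has floor $0$ and consists of all main blocks.
2. A *decoy of level $k$* has floor $N^a$. It consists of all main blocks of levels less than $k$, any subset of the main blocks of level $k$, and at most one lure of level $k$.

There are at most $1+L2^b(Q^2+1)\le M$ patterns, since $2^b\le\sqrt M$ and $L,Q=O(M^{1/8})$.

Write $D_i$ for the size of block $i$, $S_i$ for the sum of its spins, and $n(\sigma)$ for the total number of positive spins. The distance from $\sigma$ to the pattern $F$ is

$$n(\sigma)-\sum_{i\in F}S_i. \tag{3}$$

### Screening by the Lures

The levels beyond $k$ could reward the system for correcting a negative main block of level $k$. The lures prevent this until that block is too strongly magnetized for the reward to matter. Put $\lambda=Q/8$.

**Lemma 1.** *Let $h\ge0$ and let $j$ be a main block of level $k$. Suppose that:*

1. *every block $i$ of level greater than $k$ has $S_i\le hD_i+\lambda\sqrt{D_i}$;*
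2. *if $hs_k<2\lambda$, some lure $i$ of level $k$ has $S_i\ge s_k/Q^2$;*
3. *$S_j\le\min\{0,\ 2-hs_k^2+\lambda s_k\}$.*

*Then some active pattern is negative on block $j$.*

*Proof.* Let $F$ be an active pattern containing $j$. If it is a decoy of level $k$, removing $j$ gives another decoy, whose energy is no larger by Eq. (3).

Otherwise, $F$ consists of all main blocks of levels up to $k$, together with at most $b+1\le Q$ blocks from each later level. Removing the later blocks gives a decoy of level $k$. Including the possible change of floor, this raises the energy by at most $\Gamma-2$, where

$$\Gamma=2Q\,(hs_{k+1}^2+\lambda s_{k+1})+s_{k+1}\le\frac{2hs_k^2}{Q^7}+\frac{s_k}{2Q^2}.$$

If $hs_k\ge2\lambda$, removing $j$ lowers the energy by $-S_j\ge hs_k^2/2-2\ge\Gamma-2$. If $hs_k<2\lambda$, then $\Gamma\le s_k/Q^2$, so removing $j$ and adding the lure lowers it by at least $\Gamma$. In both cases the resulting decoy is active. ∎

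### Arbitrary Schedules

Fix a schedule. Treat any unused spins as one additional block. The block magnetizations then form a Markov process, in which $S_i\to S_i\pm2$ at rate $(D_i\mp S_i)/2$ times an acceptance probability in $[e^{-\beta(t)},1]$.

For each block, introduce three auxiliary magnetizations $Y_i^+$, $Y_i^-$ and $U_i$, all starting at $S_i(0)$. They follow Metropolis dynamics with the same schedule for the one-block energies $-S/2$, $S/2$ and $-|S|/2$, respectively.

To couple these processes, give each block an up clock and a down clock. Both are Poisson of rate $D_i$, with independent uniform marks in $[0,D_i]$. A chain moves in the direction of a ringing clock when the mark is below its rate. Two chains on the same block can then change order only at a ring just before which they agree. Comparing rates at such rings gives

$$Y_i^-\le S_i\le Y_i^+. \tag{4}$$

Auxiliary chains on different blocks are independent. At time $t$, each of $Y_i^+$ and $-Y_i^-$ is distributed as a sum of $D_i$ independent signs of mean $h(t)\ge0$, where

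$$\dot h=(1-h)-e^{-\beta(t)}(1+h),\qquad h(0)=0.$$

Moreover, $|U_i|$ stochastically dominates $Y_i^+$. It starts no lower, has the same rates at positive values, and at zero moves only upward, at a larger rate.

Call a time *bad* if, with $h=h(t)$, one of the following holds:

- **(a)** Some block has $Y_i^+>hD_i+\lambda\sqrt{D_i}$.
- **(b)** Some level with $hs_k<2\lambda$ has $Y_i^-<s_k/Q^2$ on all its lures.
- **(c)** Some main block has $|U_j|<hD_j-\lambda\sqrt{D_j}$.
- **(d)** Every main block has $U_j>0$.

By Hoeffding's inequality, (a) and (c) each have probability at most $Ne^{-Q^2/128}$.

In (b), a lure of size $D$ has mean greater than $-\sqrt D/4$, while the threshold is $\sqrt D/Q\le\sqrt D/4$. By the Berry–Esseen theorem, each lure reaches the threshold with probability at least $1/4$. Thus (b) has probability at most $L(3/4)^{Q^2}$.

By symmetry and independence, (d) has probability at most $2^{-bL}$. Since $bL+\log N=o(Q^2)$, any fixed time is bad with probability at most $2^{1-bL}$.

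The clocks have total rate $2N$. The expected number of rings in $[0,t]$ that find a bad state immediately before them is therefore at most $4Nt\,2^{-bL}$.

Suppose there is no such ring. We claim that $S_j\le U_j$ throughout $[0,t]$ for every main block. It suffices to examine a ring with $S_j=U_j$.

- If $S_j>0$, then $U_j$ has the largest possible upward rate and the smallest possible downward rate.
- If $S_j\le0$, then Eq. (4) and the failure of (a)–(c) let us apply Lemma 1. A downward flip lowers $E$ and is always accepted, so a downward move preserves the order.
- If $S_j=0$, then $U_j$ always accepts an upward flip, so an upward move preserves the order.
- If $S_j\le-2$, Lemma 1 also applies after a proposed upward flip. That flip therefore raises $E$ by exactly one, and both chains accept it with probability $e^{-\beta(t)}$.

This proves the claim. Just before a ring that produces the ground state, every main block would have $U_j\ge S_j\ge D_j-2>0$, which is event (d). So no ring produces it.

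The initial state is the ground state with probability $2^{-N}\le2^{-bL}$. The probability of a visit by time $t$ is thus at most $(1+4Nt)2^{-bL}$, which proves Theorem 1. ∎

By conditioning, the same bound holds for random schedules independent of the dynamics.

## Clusters of Valleys

We now prepare the proof of Theorem 2, for arbitrary patterns and floors. By Theorem 1, we cannot rely on staying near equilibrium. We instead follow the probability that remains in a cluster of valleys around $\xi^1$.

### Weights and Overlaps

For a set $A$ of pattern indices, define

$$E_A=\min_{\alpha\in A}E_\alpha,\qquad p_A^\beta=\frac{e^{-\beta E_A}}{(1+e^{-\beta})^N},\qquad Z_A^\beta=\sum_\sigma p_A^\beta(\sigma).$$

We omit $A$ when it contains every pattern, and omit $\beta$ when it is understood. The measure $\nu_\alpha=e^{\beta\epsilon_\alpha}p_\alpha$ is a product probability law, under which each spin disagrees with $\xi^\alpha$ with probability $1/(1+e^\beta)$. Since $p_A=\max_{\alpha\in A}p_\alpha$, the weight $Z_A$ increases with $A$, and $1\le Z_A\le M$ whenever $1\in A$.

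The Metropolis dynamics of $E_A$ is reversible for $p_A$, with Dirichlet form

$$\mathcal D_A(f)=\sum_{\text{edges }\{\sigma,\sigma'\}}\min\{p_A(\sigma),p_A(\sigma')\}\,[f(\sigma)-f(\sigma')]^2.$$

In a single valley the spins are independent, and the spectral gap is $1+e^{-\beta}\ge1$. As $p\ge p_\alpha$, it follows that

$$\operatorname{Var}_{\nu_\alpha}f\le e^{\beta\epsilon_\alpha}\mathcal D(f). \tag{5}$$

Writing $d_{\alpha\gamma}=d(\xi^\alpha,\xi^\gamma)$, we also have

$$\sum_\sigma\sqrt{\nu_\alpha\nu_\gamma}=e^{-\kappa(\beta)d_{\alpha\gamma}},\qquad\kappa(\beta)=\log\cosh(\beta/2). \tag{6}$$

The function $\kappa$ increases, $\kappa(\beta)/\beta^2$ decreases, and $\beta^2\le Ce^\beta\kappa(\beta)$. For any two probability laws, Cauchy–Schwarz gives

$$\sum\min\{\nu,\nu'\}\ge\tfrac12\Big(\sum\sqrt{\nu\nu'}\Big)^2. \tag{7}$$

Given a barrier height $R$, take the patterns with $\beta\epsilon_\alpha\le2R$ as vertices, and link two of them when $\kappa(\beta)d_{\alpha\gamma}\le R$. The *cluster* $\mathcal C(\beta,R)$ is the connected component of pattern $1$. The properties of $\kappa$ imply

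$$\mathcal C(\beta,R/2)\subseteq\mathcal C(\beta/0.9,R)\subseteq\mathcal C(\beta,R). \tag{8}$$

### Confinement

Patterns outside a cluster have little effect for a long time.

**Lemma 2.** *Let $A=\mathcal C(\beta,R)$. Then $p_A^\beta(E<E_A)\le M^2e^{-R}$.*

*Moreover, run the dynamics of $E_A$ and of $E$ for time $t$ from the same law, with the same schedule bounded by $\beta$. Suppose that at each time the law of the first is at most $Wp_A^\theta$ for some $\theta\in[0.9\beta,\beta]$. Then the total variation distance $\delta$ between the final laws satisfies*

$$\delta^2\le CWtM^2e^{4\beta-0.7R}.$$

*Proof.* For $\alpha\in A$ and $\gamma\notin A$, the number $y_{\alpha\gamma}=\kappa(\beta)d_{\alpha\gamma}+\beta\epsilon_\gamma/2$ exceeds $R$. By Eq. (6),

$$\sum_\sigma\sqrt{p_\alpha^\theta p_\gamma^\theta}\le e^{-(\theta/\beta)^2y_{\alpha\gamma}}. \tag{9}$$

Wherever $E<E_A$, some such pair has $p_A=p_\alpha\le\sqrt{p_\alpha p_\gamma}$. Summing at $\theta=\beta$ proves the first assertion.

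Let $H=E_A-E\ge0$. The flip rates $c_A$ and $c$ of the two dynamics agree on edges where $H$ is constant. The relative entropy of the first path law with respect to the second is the expected time integral of

$$\sum_i\big[c_A\log(c_A/c)-c_A+c\big].$$

Both rates lie in $[e^{-\beta},1]$, so each term is at most $\beta^2e^\beta\le Ce^{2\beta}\kappa(\beta)$.

Consider an edge with $H(\sigma^i)>H(\sigma)$. Let $\alpha\in A$ attain $E_A(\sigma)$, and let $\gamma$ attain $E(\sigma^i)$. Then $\gamma\notin A$, and

$$(E_\alpha-E_\gamma)(\sigma^i)\ge H(\sigma^i)>H(\sigma)\ge(E_\alpha-E_\gamma)(\sigma).$$

Hence the two patterns differ at site $i$, and $E_\gamma(\sigma)\le E_\alpha(\sigma)+2$. This gives

$$p_A^\theta(\sigma)+p_A^\theta(\sigma^i)\le2e^{2\beta}\sqrt{p_\alpha^\theta(\sigma)\,p_\gamma^\theta(\sigma)}.$$

Summing over these edges and using Eq. (9), the entropy grows at rate at most

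$$CWe^{4\beta}\sum_{\alpha\in A,\,\gamma\notin A}y_{\alpha\gamma}e^{-0.81y_{\alpha\gamma}}\le CWM^2e^{4\beta-0.7R}.$$

Pinsker's inequality completes the proof. ∎

## Cooling Schedules

### Changing the Temperature

For $0<\beta\le2\log N$, we pass from $0.9\beta$ to $\beta$ by a *ramp*, defined as follows.

- If $\beta\le1$, jump to $\beta$ and wait for time $\log N$.
- If $\beta>1$, increase the inverse temperature linearly over time $N^4$.

The first ramp is kept short so that we can work with barriers much lower than $\log N$.

**Lemma 3.** *Let $1\in A$ and $\bar\epsilon=\max_{\alpha\in A}\epsilon_\alpha$. Run the dynamics of $E_A$ through the ramp from a probability law $\mu_0\le2p_A^{0.9\beta}$. At each time,*

$$\mu_t\le15\,e^{0.1\beta\bar\epsilon}\,p_A^\theta$$

*for some $\theta\in[0.9\beta,\beta]$. At the end, this holds with $\theta=\beta$.*

*Proof for $\beta\le1$.* A single valley started from $\nu_\alpha^{0.9\beta}$ has law $\nu_\alpha^{\theta(t)}$, where $u=1/(1+e^\theta)$ solves $\dot u=e^{-\beta}(1-u)-u$. Solving this equation shows that $\theta$ increases and that $0\le\beta-\theta(t)\le e^{-t}$.

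Let $\mathcal L^*$ be the forward generator for $E_A$. Inflow minus outflow gives

$$\frac{\mathcal L^*p_A^\theta(\sigma)}{p_A^\theta(\sigma)}=\sum_i\psi\big(E_A(\sigma^i)-E_A(\sigma)\big),\qquad
\psi(z)=\begin{cases}e^{(\beta-\theta)z}-1,&z\le0,\\ e^{-\theta z}-e^{-\beta z},&z\ge0.\end{cases}$$

The function $\psi$ is nondecreasing on $[-1,1]$, because $\theta\le\beta\le1$ and $ve^{-vz}$ increases with $v$ when $v,z\in[0,1]$.

If $\alpha$ attains $E_A(\sigma)$, each increment of $E_A$ at $\sigma$ is at most the corresponding increment of $E_\alpha$. The sum is therefore at most its single-valley value,

$$\partial_t\log\nu_\alpha^\theta(\sigma)=\partial_t\log p_A^\theta(\sigma)+\dot\theta\epsilon_\alpha.$$

Thus $q_t=2e^{(\theta-0.9\beta)\bar\epsilon}p_A^\theta$ satisfies $\partial_tq_t\ge\mathcal L^*q_t$ and $q_0\ge\mu_0$. The evolution preserves positivity, so $\mu_t\le q_t$. Finally, $E_A\le N$ gives $p_A^\theta\le e\,p_A^\beta$ at time $\log N$.

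*Proof for $\beta>1$.* We differentiate a high norm of the density, in the manner of Holley and Stroock [3]. Now $\theta$ is the current inverse temperature. Set

$$u=\frac1{1+e^\theta},\quad r=N^2,\quad f=\frac{\mu_t}{p_A^\theta},\quad g=f^{r/2},\quad I=\sum p_A^\theta g^2.$$

For $x,y\ge0$ we have $r(x-y)(x^{r-1}-y^{r-1})\ge2(x^{r/2}-y^{r/2})^2$. Consequently,

$$\dot I\le-2\mathcal D_A(g)+(r-1)\dot\theta\sum p_A^\theta g^2(E_A-Nu).$$

Let $n_\pm(\sigma)$ count the neighbors with energy exactly $E_A(\sigma)\pm1$. Since $n_-\ge E_A-\bar\epsilon$ and $n_-+n_+\le N$,

$$E_A-Nu\le\bar\epsilon+(1-u)n_--un_+.$$

On an edge with $E_A(\sigma')=E_A(\sigma)+1$, we have $u\,p_A^\theta(\sigma)=(1-u)p_A^\theta(\sigma')$. Grouping terms along these edges and applying Cauchy–Schwarz yields

$$\sum p_A^\theta g^2\,[(1-u)n_--un_+]=(1-u)\sum_{\text{these edges}}p_A^\theta(\sigma')\,[g(\sigma')^2-g(\sigma)^2]\le\sqrt{2NI\,\mathcal D_A(g)}.$$

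Maximizing over the value of $\mathcal D_A(g)$, we obtain

$$\frac{d}{dt}\log I^{1/r}\le\dot\theta\bar\epsilon+rN\dot\theta^2.$$

The last term has integral at most one over the ramp, and $I(0)^{1/r}\le2$. Also $p_A^\theta\ge e^{-N^2}$ everywhere. Hence $\max f\le eI^{1/r}\le2e^2e^{0.1\beta\bar\epsilon}$. ∎

### One Stage

A *stage* with parameters $(\beta,R)$ is the ramp to $\beta$, followed by a hold at $\beta$ for time $2\tau$, where $\tau=e^{7R}$. For a large absolute constant $C_0$, put

$$R_{\rm hot}=C_0\log(M\log N),\qquad R_{\rm cold}=C_0\log(MN).$$

We require $R\ge R_{\rm hot}$ if $\beta\le1$, and $R\ge R_{\rm cold}$ otherwise. Then $M$, $e^\beta$, the ramp duration and the absolute constants below are each at most $e^{R/100}$.

**Lemma 4.** *Let $A=\mathcal C(\beta,R)$, $B=\mathcal C(\beta,20R)$ and $1\in A'\subseteq A$. Start the dynamics of $E$ from a probability law $\rho\le2p_A^{0.9\beta}$. After the stage, its law is at least*

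$$\frac{Z_{A'}^\beta}{64\,Z_B^\beta}\,\rho'$$

*for some probability law $\rho'\le2p_{A'}^\beta$.*

*Proof.* By Lemma 3, we may apply Lemma 2 to the ramp with $W=15e^{0.2R}$. The laws for $E$ and $E_A$ end within total variation distance $1/2$. Let $\rho_1$ be their pointwise minimum, normalized. The law for $E$ is then at least $\rho_1/2$, and $\rho_1\le e^Rp_A$.

Start the hold from $\rho_1$. Let $f_t$ be its density with respect to $p$, and put $f=f_{2\tau}$. Norms and inner products are taken in $L^2(p)$.

We first show that $f$ is almost constant on the cluster. Since $\|f_0\|^2\le e^R$, the spectral theorem gives $\mathcal D(f)\le e^R/\tau=e^{-6R}$. By Eq. (5), $\operatorname{Var}_{\nu_\alpha}f\le e^{-4R}$ for $\alpha\in A$.

Let $m_\alpha$ be the mean of $f$ under $\nu_\alpha$. For linked patterns, sum the inequality

$$(m_\alpha-m_\gamma)^2\le2(f-m_\alpha)^2+2(f-m_\gamma)^2$$

against $\min\{\nu_\alpha,\nu_\gamma\}$. Equations (6) and (7) give $(m_\alpha-m_\gamma)^2\le8e^{-2R}$. Each pattern of $A$ is fewer than $M$ links from pattern $1$, so

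$$\sum p_A\,(f-m_1)^2\le8M^3e^{-2R}\le e^{-3R/2}. \tag{10}$$

Next we bound $m_1$ from below. By stationarity, the dynamics of $E_B$ started from $\rho_1$ stays below $e^Rp_B$. Apply both parts of Lemma 2 with barrier $20R$. They show that at time $\tau$ the dynamics of $E$ lies in $\{E=E_B\}$ with probability at least $1/2$. This set has $p$-weight at most $Z_B$. Cauchy–Schwarz, reversibility and Eq. (10) now give

$$\frac1{4Z_B}\le\|f_\tau\|^2=\langle f_0,f_{2\tau}\rangle=\sum\rho_1f\le m_1+e^{-R/4}.$$

Thus $m_1\ge1/(8Z_B)\ge1/(8M)$.

By Eq. (10) and Chebyshev's inequality, the set $\{f<m_1/2\}$ has $p_A$-weight at most $1/2$. Its complement has $p_{A'}$-weight at least $Z_{A'}/2\ge1/2$. Let $\rho'$ be $p_{A'}$ restricted to this complement and normalized. Then $\rho'\le2p_{A'}$, and the final law is at least

$$\tfrac12fp\ge\tfrac18m_1Z_{A'}\,\rho'\ge\frac{Z_{A'}}{64Z_B}\,\rho'.\qquad∎$$

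### Choosing the Cooling Speed

A stage can lose a factor of order $M$, and there are of order $\log N$ stages. The improvement by $\log\log N$ comes from trying several cooling speeds, since their losses telescope.

Let $\beta_j=0.9^{-j}$. Choose the least $J$ with $\beta_{-J}\le1/(2N)$ and the least $J'$ with $\beta_{J'}\ge\log(4N)$. Then $J=O(\log N)$ and $J'=O(\log\log N)$. Set

$$\ell=\lfloor\tfrac18\log\log N\rfloor,\qquad R_i=40^iR_{\rm hot}.$$

For $1\le i\le\ell$, a *run of type $i$* proceeds as follows.

1. Hold at $\beta=0$ for time $\log(2N)$.
2. Perform the stages $(\beta_j,R_i)$ for $-J<j\le0$.
3. Perform the stages $(\beta_j,R_{\rm cold})$ for $0<j\le J'$.

From any initial state, the first step produces a law that is at least half the uniform law. The uniform law is at most $2p_1^{\beta_{-J}}$, so we can iterate Lemma 4. We take $A'=\mathcal C(\beta_{j+1},R_i)$ for $j<0$, and $A'=\{1\}$ for $j\ge0$. The last law $\rho'$ is at most $2\nu_1^{\beta_{J'}}$, so its mass outside $\xi^1$ is at most $2Ne^{-\beta_{J'}}\le1/2$.

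Write $z_j(R)$ for the weight of $\mathcal C(\beta_j,R)$ at $\beta_j$. By Eq. (8), the run ends at $\xi^1$ with probability at least

$$\tfrac14\,64^{-J}(64M)^{-J'-1}\prod_{-J<j<0}\frac{z_j(R_i/2)}{z_j(20R_i)}. \tag{11}$$

Since $20R_i=R_{i+1}/2$, for each $j$ we have

$$\prod_{i=1}^\ell\frac{z_j(R_i/2)}{z_j(20R_i)}=\frac{z_j(R_1/2)}{z_j(20R_\ell)}\ge\frac1M.$$

For some $i$, the product in Eq. (11) is therefore at least $M^{-J/\ell}$. A cycle through all $\ell$ types succeeds, from any initial state, with probability at least

$$\eta=N^{-C}M^{-C\log N/\log\log N}.$$

Finally, $40^\ell\le\sqrt{\log N}$, so a cycle lasts at most $N^CM^{C\sqrt{\log N}}$ sweeps. Repeating it $\lceil1/\eta\rceil$ times proves Theorem 2. ∎

## Additional Variants

Theorem 1 requires the temperature to be independent of the trajectory. Simulated tempering [4] shows that this requirement is essential. The argument below adapts the treatment of mixtures by Ge, Lee and Risteski [5].

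Let $n=\lceil\sqrt N\rceil$ and $\phi=\pi/[4(n+1)]$. Define a new ladder by

$$\frac1{1+e^{\beta_j}}=\sin^2(\pi/4-j\phi),\qquad0\le j\le n.$$

In state $(\sigma,j)$, spins flip at the Metropolis rates for $\beta_j$. The index moves to each adjacent $j'$ at rate $\min\{1,p^{\beta_{j'}}(\sigma)/p^{\beta_j}(\sigma)\}$. This rate uses only the current energy, measured from the ground-state energy.

**Proposition 3.** *Started uniformly at $j=0$, this process reaches $\xi^1$ in mean time $O(MN)$ on every eggbox of the form (1).*

*Proof.* The process is reversible for $p^{\beta_j}(\sigma)$. Let $p^{\beta_j}(\sigma)G(\sigma,j)$ be the mean time spent at $(\sigma,j)$ before reaching $(\xi^1,n)$. Write $m_{\alpha j}$ for the mean of $G(\cdot,j)$ under $\nu_\alpha^{\beta_j}$.

The function $G$ vanishes at the target. Elsewhere, $-p\mathcal LG$ equals the initial law, where $\mathcal L$ is the generator. The Dirichlet form $\mathcal D$ of $G$, including temperature moves, therefore equals $m_{\alpha0}$ for every $\alpha$.

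Adjacent laws in one valley satisfy $\sum\sqrt{\nu\nu'}=\cos^N\phi$, and $\cos^{2N}\phi\ge1-N\phi^2>1/3$. By Eq. (7), their minimum has mass at least $1/6$. Summing against this minimum bounds $(m_{\alpha,j+1}-m_{\alpha j})^2$ by $18$ times the sum of the two variances and the single-valley Dirichlet term for that temperature move. Equation (5) and Cauchy–Schwarz then give

$$(m_{\alpha k}-\mathcal D)^2\le36\,n\,e^{\beta_k\epsilon_\alpha}\mathcal D. \tag{12}$$

Since $\nu_1^{\beta_n}(\xi^1)=\cos^{2N}\phi>1/3$, Eq. (5) also gives $m_{1n}^2\le3\mathcal D$. With Eq. (12), this implies $\mathcal D\le64n$, and then $e^{-\beta_k\epsilon_\alpha}m_{\alpha k}\le112n$ for all $\alpha$ and $k$. As $p\le\sum_\alpha p_\alpha$, the mean hitting time is at most $112Mn(n+1)$. ∎

## Conclusion and Discussion

Equation (2) determines how much can be gained in the worst case by optimizing a predetermined schedule on the linear Eggbox model. The obstruction is a sequence of choices made at different length scales. It persists when the ground state lies $N^a$ below every other minimum, for any fixed $a<1/2$.

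The hard patterns are specially designed. Our results do not conflict with the simulations of Ref. [1], which use floors spread over a range of order $N$ and an extra temperature-dependent term. We have not determined the constant in the exponent of Eq. (2), or the sharp behavior for more than quasi-polynomially many patterns.

### Relation to Other Work

- *Lower bounds for annealing.* Sasaki and Hajek [6] proved an early lower bound for maximum matching. Chen, Mikulincer, Reichman and Wein [7] proved stretched-exponential bounds for independent sets under arbitrary schedules, in some cases adaptive ones. Chehab, Korba, Stromme and Vacher [8] gave schedule-independent obstructions for geometrically tempered Langevin dynamics. Theorem 1 concerns landscapes with few minima and identically shaped valleys, where Theorem 2 excludes stretched-exponential bounds for quasi-polynomial $M$.

- *Upper bounds for annealing.* The classical guarantees [3, 9] involve times exponential in an energy barrier, which here can be of order $N$. Recent polynomial bounds, such as those of Ref. [10], show that the dynamics approximates the Gibbs law. Theorem 2 follows only the small part of the law that remains near the ground pattern.

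- *Trees of valleys.* The picture of annealing as a descent through splitting valleys appears in the work of Sorkin [11] and of Aldous and Vazirani [12]. Our bounds concern the spin dynamics itself and assume no tree structure for the trajectories.

- *Hidden patterns.* Prabhu and Woodruff [13, Lemma 3.12] use patterns on many disjoint blocks to screen a smaller instance from one round of nearest-neighbor queries. Our lures use the same device. Here the screening must persist along an entire trajectory, which is achieved by the comparison with independent double wells.

- *Tempering on mixtures.* Polynomial bounds for mixtures of translates are known [5]. Proposition 3 is a version for the Eggbox energy, included to isolate the role of feedback.
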